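# A Necessary and Sufficient Condition for β-Null Recurrence of Multivariate Processes with a Self-Similar Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric regression with a nonstationary Markov regressor is usually built on β-null recurrence, which is hard to verify in more than one dimension. We characterize this property for $d$-dimensional chains that have a transition density locally bounded below, satisfy moment conditions, and converge after rescaling to a self-similar diffusion obeying a Harnack inequality. The limit has a time exponent $\nu$ and a hitting exponent $\kappa$, the latter assumed common to all pieces of its state space. The chain is β-null recurrent if and only if $0<\kappa<\nu$, and then $\beta=\kappa/\nu$. We verify the conditions for a class of first-order heteroscedastic error correction models with any number of stochastic trends, and for a bivariate threshold model with a proportional band. Every $\beta\in(0,1)$ occurs. With suitable regime-dependent correlations, any number of Gaussian random walks can be jointly β-null recurrent without being cointegrated. For β-null recurrent regressors and exogenous Gaussian errors, the minimax rate for an $s$-smooth regression function at almost every point is $T^{-\beta s/(2s+d)}$ times a slowly varying factor.

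**Keywords:** β-null recurrent; conditional heteroscedasticity; Markov chain; nonparametric regression; regular variation; threshold cointegration

**JEL classifications:** C14; C22; C32

## 1. Introduction

The theory of β-null recurrent Markov chains was brought into econometrics in order to treat processes that are both nonlinear and nonstationary. Karlsen and Tjøstheim [1] and Karlsen *et al.* [2] developed kernel estimation in this class, and Cai and Tjøstheim [3] extended it to multivariate regressors. Li *et al.* [4] treat parametric nonlinear regression. A β-null recurrent chain visits a bounded set about $T^\beta$ times in a sample of size $T$, so $\beta$ determines the effective sample size.

Much less is known about which multivariate models belong to the class. Myklebust *et al.* [5] treat linear vector autoregressions, and Cai *et al.* [6] treat a bivariate threshold model that is linear outside a compact set. All the multivariate examples in [3] have one stochastic trend and $\beta=1/2$. Other values of $\beta$ have come from special constructions (see Example 2.2 of [4]). Footnote 3 of [3] says that nonlinear error correction models are covered too, but gives no proof. The stability theory for these models [7,8] concerns the differences and the equilibrium errors, not the returns of the levels.

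The difficulty is that β-null recurrence requires the return time to have a *regularly varying* tail. In one dimension this is known for Bessel-like walks and other chains with asymptotically zero drift [9,10]. Self-similar limits of one-dimensional chains are studied in [11]. In higher dimensions, Georgiou *et al.* [12] classify recurrence of zero-drift walks whose radial and total variances are asymptotically constant. For reflected walks in a quadrant, Aspandiiarov *et al.* [13] study moments of return times, and da Costa *et al.* [14] determine the tail up to factors $n^{\pm\varepsilon}$. Such bounds do not imply regular variation.

In this paper we show that regular variation follows from the scaling limit of the chain away from the origin, under irreducibility, moment and Harnack conditions. Suppose that the limit needs time of order $R^\nu$ to move at distance $R$ from the origin, and has a positive harmonic function that is homogeneous of degree $\kappa\ne0$. Set $\kappa=0$ if there is no such function. Theorem 1 states that the chain is β-null recurrent exactly when $0<\kappa<\nu$, with $\beta=\kappa/\nu$. It needs neither radial symmetry nor a rate of convergence to the limit, and it allows stationary directions and discontinuous coefficients. To our knowledge no criterion of this kind was available for multivariate chains.

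It follows that in nonlinear models the number of stochastic trends does not determine the effective sample size. Two Gaussian random walks whose correlation switches with their signs can have any $\beta\in(0,1/2)$, or be transient. Two prices tied by a proportional no-arbitrage band can have any $\beta\in(0,1)$.

For diffusions, exponents of this type go back to Varadhan and Williams [15] and Bass and Pardoux [16], and the use of Harnack's inequality to obtain ratio limits is classical. Our contribution is the transfer to the chain. Rather than multiply approximations over many scales, we compare the return time at two horizons by conditioning at one intermediate scale. The unknown contribution of the smaller scales then cancels.

Section 2 introduces the models and the estimator, and Section 3 gives the general theory. Sections 4 and 5 apply it to the two models, and Section 6 concludes. Appendix A collects the Markov chain facts that we use, and Appendix B contains the proofs.

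Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $\|\cdot\|_k$ is the $L^k$ norm and $\kappa^\pm=\max(\pm\kappa,0)$. The letters $c,C$ denote positive constants, $a\asymp b$ means $cb\le a\le Cb$, and $\operatorname{sgn}0=1$.

## 2. Model and Estimation

As in [3], the regression model is

$$y_t=g(x_t)+\sigma(x_t)\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$

Here $\{x_t\}$ is a Markov chain in $\mathbb R^d$. The errors $\varepsilon_t$ are i.i.d. with mean zero and variance one, independent of $\{x_t\}$. The functions $\sigma$ and $1/\sigma$ are locally bounded. We have two families of regressors in mind, both driven by i.i.d. innovations $e_t\in\mathbb R^d$.

- **Model 1 (nonlinear error correction with conditional heteroscedasticity).** Let $x_t=(w_t,z_t)\in\mathbb R^r\times\mathbb R^{d-r}$, where $w_t$ contains $r\ge1$ stochastic trends and $z_t$ contains the equilibrium errors. For $x_{t-1}$ outside a bounded set,
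$$\begin{aligned}w_t&=w_{t-1}+m(z_{t-1})+(1+|w_{t-1}|)^\gamma\,\Sigma_1(w_{t-1},z_{t-1})e_t,\\ z_t&=F(z_{t-1})+\Sigma_2(z_{t-1})e_t,\end{aligned}\tag{2}$$
where $0\le\gamma<1$. Inside the bounded set, $x_t=\mu(x_{t-1})+\Sigma_0(x_{t-1})e_t$, with $\mu$, $\Sigma_0$ and $\Sigma_0^{-1}$ bounded and otherwise arbitrary. If $r=d$, then $z_t$ is absent and $m=0$.

- **Model 2 (threshold cointegration with a proportional band).** Let $x_t=(w_t,z_t)$ be the average and the half-difference of two prices. For $\vartheta\in(0,\pi/2)$, put $D(x)=(|z|-|w|\tan\vartheta)^+$ and
$$\begin{aligned}w_t&=w_{t-1}-\alpha_1\operatorname{sgn}(w_{t-1})D(x_{t-1})+e_{1,t},\\ z_t&=z_{t-1}-\alpha_2\operatorname{sgn}(z_{t-1})D(x_{t-1})+e_{2,t}.\end{aligned}\tag{3}$$

**Remark.** After a linear change of coordinates, Examples 2 and 3 of [3] have the form of Model 1. The model also allows regimes determined by $z_t$ or by the levels $w_t$, and volatility growing like a power of the level, as in the interest rate models of [17]. Model 2 is a version of the band model of Balke and Fomby [18] in which the width of the band is proportional to the price level.

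For $s>0$, let $\mathcal G_s$ be a ball, centered at zero, in the Hölder space of order $s$ on $\mathbb R^d$. We estimate $g(x)$ by $\hat g(x)=\hat\Pi(0)$, where $\hat\Pi$ minimizes

$$\sum_{t=1}^T\Big(y_t-\Pi\Big(\frac{x_t-x}{h}\Big)\Big)^2\,1(|x_t-x|\le h)\tag{4}$$

over polynomials $\Pi$ of degree less than $s$. If the minimizer is not unique, we set $\hat g(x)=0$.

## 3. Asymptotic Theory

The general theory uses the following assumptions.

**A.1.** The chain has a transition density that is bounded away from zero on bounded subsets of $\mathbb R^d\times\mathbb R^d$.

**A.2.** There are a closed cone $\mathcal K\neq\{0\}$, not necessarily convex, and a Borel set $\mathcal S$ such that
$$\{\operatorname{dist}(x,\mathcal K)\le1\}\subset\mathcal S\subset\{\operatorname{dist}(x,\mathcal K)\le C\}.$$
The time $t_1=\min\{t\ge1:x_t\in\mathcal S\}$ is a.s. finite from every starting point, and $\sup_{x\in\mathcal S}E_xt_1^k<\infty$ for every $k$. For some $\gamma\in[0,1)$ and $p>2$,
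$$E_x|x_{t_1}-x|^p\le C(1+|x|)^{\gamma p},\qquad x\in\mathcal S.$$
We put $\nu=2(1-\gamma)$ and $S(a,b)=\min\{t\ge0:x_t\in\mathcal S,\ |x_t|\notin(a,b)\}$.

**A.3.** There is a strong Markov process $X$ with continuous paths in $\mathcal K\setminus\{0\}$ and laws $\mathbf P_v$. It leaves each annulus $\{a<|v|<b\}$, $0<a<b$, at a finite time $\eta(a,b)$, and it is defined up to the lifetime $\zeta=\lim_{\delta\downarrow0}\eta(\delta,1/\delta)$. It is self-similar: under $\mathbf P_v$, the process $lX(t/l^\nu)$ has law $\mathbf P_{lv}$ for every $l>0$. Whenever $R\to\infty$, $x_0\in\mathcal S$ and $x_0/R\to v$ with $a<|v|<b$,
$$\big(R^{-\nu}S(aR,bR),\ R^{-1}x_{S(aR,bR)}\big)\to_d\big(\eta(a,b),\ X(\eta(a,b))\big)\quad\text{under }\mathbf P_v .$$

**A.4.** The set $\mathcal K\setminus\{0\}$ is a finite union of disjoint, relatively closed cones, called *pieces*, none of which $X$ can leave. For unit vectors $v,v'$ in the same piece,
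$$\mathbf P_v\big(X(\eta(\tfrac12,2))\in\cdot\big)\ge c\,\mathbf P_{v'}\big(X(\eta(\tfrac12,2))\in\cdot\big),$$
and these laws give positive mass to both boundary spheres.

**Remark.** The cone $\mathcal K$ is the attractor of the system: the space of common trends in Model 1 and the band in Model 2. Assumption A.3 is an invariance principle away from the origin, and A.4 is Harnack's inequality for the limit.

Let $\eta_\rho$ be the first time that $|X|=\rho$. Call $H$ *harmonic* if $H(v)=\mathbf E_vH(X(\eta(a,b)))$ whenever $a<|v|<b$.

**Lemma 1.** *Under A.3 and A.4, each piece has a unique exponent $\kappa\in\mathbb R$ such that, uniformly over its unit vectors $v$ and over $M\ge1$,*
$$\mathbf P_v(\eta_M<\zeta)\asymp M^{-\kappa^+},\qquad \mathbf P_v(\eta_{1/M}<\zeta)\asymp M^{-\kappa^-}.\tag{5}$$
*For $q\ne0$, we have $\kappa=q$ if and only if the piece carries a harmonic function $H\asymp|v|^q$ that is homogeneous of degree $q$.*

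**A.5.** All pieces have the same exponent $\kappa$.

Let $\lambda$ be the uniform distribution on $\mathbb B$, and let $\tau$ be the first regeneration time of the split chain (Appendix A). Put
$$S_R=\min\{t\ge0:x_t\in\mathcal S,\ |x_t|\ge R\},\qquad Q(R)=P_\lambda(S_R<\tau).$$

**Lemma 2.** *Under A.1–A.5, the following hold.*

*(a) The chain is transient if $\kappa<0$, Harris recurrent if $\kappa>0$, and positive recurrent if $\kappa>\nu$. If $0<q<\min(\kappa,\nu)$, then $P_x(\tau>n)\le C(1+|x|)^qn^{-q/\nu}$ for $x\in\mathcal S$.*

*(b) $Q$ is positive, and for every $q>\kappa^+$ we have $Q(\rho)\le C(R/\rho)^qQ(R)$ for $1\le\rho\le R$.*

*(c) For every $k\ge1$, $\sup_{x\in\mathcal S}E_x(S_R\wedge\tau)^k\le CR^{k\nu}$ for $R\ge1$.*

**Lemma 3.** *Under A.1–A.5 with $\kappa\ge0$, the following hold.*

*(a) If $R\to\infty$, $x_0\in\mathcal S$ and $x_0/R\to v\ne0$, then $\tau/R^\nu\to_d\zeta$ in $[0,\infty]$.*

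*(b) For an integer $k>\kappa/\nu$, the function $f(v)=\mathbf E_v(\zeta\wedge1)^k$ satisfies $f(lv)/f(v)\to l^\kappa$ as $v\to0$, for every $l>0$.*

Define the effective sample size
$$u(T)=T/E_\lambda(\tau\wedge T).$$
It is within a factor of two of one plus the expected number of regenerations up to time $T$. Our main result is the following.

**Theorem 1.** *Assume A.1–A.5.*

*(i) If $\kappa<p(1-\gamma)$, which is automatic when $\kappa\le\nu$, then $P_\lambda(\tau>n)$ is regularly varying with index $-\kappa^+/\nu$.*

*(ii) The chain is β-null recurrent for some $\beta\in(0,1)$ if and only if $0<\kappa<\nu$. In that case*
$$\beta=\kappa/\nu.$$

*(iii) For every $\kappa$, the function $u(T)$ is regularly varying with index $\min(\kappa^+/\nu,1)$.*

**Remark 1.** Part (ii) supplies the recurrence hypothesis of [1–3], and with it the Mittag-Leffler limit for the number of regenerations.

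**Remark 2.** The boundary values of $\kappa$ are included in all three statements. The theorem does not say whether the chain is recurrent at $\kappa=0$ or positive recurrent at $\kappa=\nu$. Nor does it identify the slowly varying factors.

Standard arguments [19] turn $u(T)$ into the optimal rate in model (1).

**Theorem 2.** *Assume A.1, and let $h=u(T)^{-1/(2s+d)}$.*

*(i) If the chain is Harris recurrent, then for Lebesgue almost every $x$, $\hat g(x)-g(x)=O_P(h^s)$ uniformly over $g\in\mathcal G_s$. If the errors are also Gaussian, then for these $x$ and some $c>0$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde g}\ \sup_{g\in\mathcal G_s}P\big(|\tilde g(x)-g(x)|\ge ch^s\big)>0,$$
*where the infimum is over all estimators.*

*(ii) If the chain is transient and the errors are Gaussian, then at no point $x$ is there an estimator that is consistent for every $g\in\mathcal G_s$.*

Under A.1–A.5 and Gaussian errors, a polynomial rate is therefore attainable at almost every point exactly when $\kappa>0$. The minimax rate is then regularly varying in $T$ with index $-\min(\kappa/\nu,1)\,s/(2s+d)$.

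## 4. Application to Heteroscedastic Error Correction Models

For Model 1 we assume that all coefficients are measurable and that the following conditions hold.

**M.1.** The innovations have mean zero, identity covariance matrix, and a density bounded away from zero on bounded sets. Moreover, $E|e_1|^{p_0}<\infty$ for some $p_0>2/(1-\gamma)$.

**M.2.** For some norm and some $\varrho<1$, $\|F(z)\|\le\varrho\|z\|+C$. Also $|m(z)|\le C(1+|z|)$. The $d\times d$ matrix $\Sigma$ formed by stacking $\Sigma_1$ and $\Sigma_2$ is bounded and has a bounded inverse. Under the stationary law $\pi_z$ of the second equation of (2), $m$ has mean zero.

**M.3.** There is a set $\mathcal N\subset\mathbb R^r$, either empty or a finite union of hyperplanes through the origin, such that for $v\notin\mathcal N\cup\{0\}$,
$$\sup_z|\Sigma_1(w,z)-\Sigma_\infty(v,z)|\to0\quad\text{as }R\to\infty,\ w/R\to v.$$
If $\mathcal N$ is not empty, then $\Sigma_\infty(\cdot,z)$ is constant on each component of its complement.

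The mean zero condition excludes a linear trend. Assumption M.3 covers smooth dependence on the direction of $w$, and also regimes separated by finitely many linear thresholds, which need not pass through the origin.

Under M.1 and M.2 the second equation of (2) defines a geometrically ergodic chain. For that chain, $\chi(z)=\sum_{j\ge0}E_zm(z_j)$ satisfies $|\chi(z)|\le C(1+|z|)$; see Chapters 15–17 of [20]. Put $\xi_t=\chi(z_t)-\chi(z_{t-1})+m(z_{t-1})$ and

$$\Omega(v,z)=\operatorname{Cov}\big(\Sigma_\infty(v,z)e_1+1(\gamma=0)\xi_1\mid z_0=z\big),\qquad \Omega(v)=\int\Omega(v,z)\,\pi_z(dz).\tag{6}$$

**Theorem 3.** *Under M.1–M.3, Model 1 satisfies A.1–A.5, where $X$ is the diffusion in $\mathbb R^r\setminus\{0\}$ with generator $\frac12|v|^{2\gamma}\operatorname{tr}(\Omega(v)\nabla^2)$. The exponent $\kappa$ depends only on $\Omega$ and is at most one. The model is β-null recurrent if and only if $0<\kappa<2(1-\gamma)$, and then*
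$$\beta=\frac{\kappa}{2(1-\gamma)}.$$
*If $r=1$, then $\kappa=1$. If $\Omega$ is constant, then $\kappa=2-r$.*

**Remark.** Suppose that $\gamma=0$ and the regimes depend only on the equilibrium errors. Then the model is β-null recurrent exactly when $r=1$, and $\beta=1/2$. Under M.1–M.3, this proves the recurrence property asserted in footnote 3 of [3]. With one trend and level-dependent volatility, $\beta=1/(2-2\gamma)$ for $\gamma<1/2$, and the model is positive recurrent for $\gamma>1/2$.

When the regimes depend on the levels, several trends are compatible with β-null recurrence.

**Corollary 1.** *Let $d\ge2$. Given the past, let $x_t-x_{t-1}$ be centered Gaussian with unit variances and correlations $\rho\operatorname{sgn}(x_{i,t-1})\operatorname{sgn}(x_{j,t-1})$, $i\ne j$.*

*(i) For $d=2$, the chain is transient if $-1<\rho<0$. If $0<\rho<1$, it is β-null recurrent with*
$$\beta=1-\frac{\pi}{2\arccos(-\rho)}.$$

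*(ii) For any $d$, if $4d\sqrt{1-\rho}<\rho<1$, the chain is β-null recurrent with*
$$\frac12-\frac{2d\sqrt{1-\rho}}{\rho}\le\beta\le\frac12 .$$

**Remark.** Each coordinate is exactly a standard Gaussian random walk, and there is no cointegration. For $d=2$ and $\rho=1/2$ we obtain $\beta=1/4$. The absolute values of the coordinates form a reflected random walk. For lattice versions of that walk, the role of the sign of $\rho$ is known from [14,21], and the exponent in (i) appears in the logarithmic asymptotics of [14]. What is new in (i) is regular variation.

## 5. Application to Threshold Cointegration with a Proportional Band

**Theorem 4.** *In Model 2, assume M.1 with $\gamma=0$, and let $0<\alpha_2\le1$ and $\alpha_1\tan\vartheta<\alpha_2$. Then A.1–A.5 hold. The model is β-null recurrent if and only if $|\alpha_1|<\alpha_2\tan\vartheta$, and then*
$$\beta=\frac12+\frac{\arctan(\alpha_1/\alpha_2)}{2\vartheta}.\tag{7}$$
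*It is transient if $\alpha_1<-\alpha_2\tan\vartheta$ and positive recurrent if $\alpha_1>\alpha_2\tan\vartheta$. For each $\vartheta\le\pi/4$, every $\beta\in(0,1)$ occurs.*

**Remark.** Outside the band, at a positive price level, the higher price falls on average by $(\alpha_2+\alpha_1)D$ and the lower price rises by $(\alpha_2-\alpha_1)D$. So $\beta=1/2$ only when adjustment is symmetric. For a narrow band, $\beta$ is very sensitive to asymmetry. If $\tan\vartheta=0.05$, a difference of about five percent between the two speeds moves $\beta$ to about $1/4$ or $3/4$.

## 6. Conclusions

For chains satisfying A.1–A.5, two exponents of the scaling limit decide β-null recurrence and give the value of $\beta$. This extends the verified scope of the theory in [1–3] to nonlinear error correction, to level-dependent volatility and to systems with several stochastic trends. Higher-order models, whose one-step transition laws are singular, and limits with jumps are not covered here.

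## Appendix

### A. Some Markov Theory

By A.1 there is $\epsilon_0>0$ with $P(x,\cdot)\ge\epsilon_0\lambda$ for $x\in\mathbb B$. Whenever $x_{t-1}\in\mathbb B$, we draw $x_t$ from $\lambda$ with probability $\epsilon_0$, and from the residual law otherwise. In the first case $t$ is a *regeneration time*. Let $\tau\ge1$ be the first such time, and let $n(T)$ be their number up to $T$. The cycles between regenerations are i.i.d.

Under A.1, the chain is Harris recurrent if $\tau<\infty$ a.s. from every starting point. It is positive recurrent if also $E_\lambda\tau<\infty$, and it is transient if $P_\lambda(\tau=\infty)>0$; see [20].

From a bounded set $A$, regeneration within two steps has probability bounded below. Hence
$$\sup_xE_x\sum_{t<\tau}1_A(x_t)<\infty.\tag{A.1}$$
Under $P_\lambda$, the first $n(T)+1$ cycle lengths, each truncated at $T$, have a sum between $T$ and $2T$. Wald's identity gives
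$$u(T)\le1+E_\lambda n(T)\le2u(T).\tag{A.2}$$

**Definition.** A Harris recurrent chain is *β-null recurrent*, $0<\beta<1$, if $E\sum_{t\le T}\phi(x_t)$ is regularly varying with index $\beta$ for some small function $\phi$ and some initial law.

By Lemma 3.1 and Theorem 3.1 of [1], this holds if and only if $P_\lambda(\tau>n)$ is regularly varying with index $-\beta$; see also (2.12)–(2.13) of [2].

### B. Mathematical Proofs

**Proof of Lemma 1.** Work in one piece, and let $A(M)=\sup_{|v|=1}\mathbf P_v(\eta_M<\zeta)$. For $M\ge2$, A.4 gives $\mathbf P_v(\eta_M<\zeta)\ge cA(M)$ for all unit $v$, and $A(2)>0$. By scaling and the strong Markov property,
$$cA(M)A(M')\le A(MM')\le A(M)A(M'),\qquad M,M'\ge2.$$
Fekete's lemma, applied to $A(2^j)$ and to $cA(2^j)$, gives $A(M)\asymp M^{-\kappa_1}$ for some finite $\kappa_1\ge0$. The inward probabilities likewise have an exponent $\kappa_2\ge0$. If both were positive, $X$ would a.s. remain in some annulus, contrary to A.3. Thus (5) holds with $\kappa=\kappa_1-\kappa_2$.

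Call a function $\phi$ on a punctured ball *regular* if
$$\phi(v)=\mathbf E_v[\phi(X(\eta_\rho));\eta_\rho<\zeta]$$
whenever $|v|\le\rho$ and $\rho$ is at most the radius of the ball. Let $\phi,\psi$ be positive and regular, with $\phi/\psi$ bounded. Let $a$ and $b$ be the infimum and supremum of $\phi/\psi$ over $|v|\le\rho$. The functions $\phi-a\psi$, $b\psi-\phi$ and $\psi$ are nonnegative and harmonic there. By A.4, for $v,v',v''$ of norm $\rho/2$,
$$\frac\phi\psi(v)-a\ge c^2\Big(\frac\phi\psi(v')-a\Big),\qquad b-\frac\phi\psi(v'')\ge c^2\Big(b-\frac\phi\psi(v')\Big).$$
Add these inequalities. Regularity extends bounds on $\phi/\psi$ from a sphere to its interior, so
$$\operatorname*{osc}_{|v|\le\rho/2}\frac\phi\psi\le(1-c^2)\operatorname*{osc}_{|v|\le\rho}\frac\phi\psi.\tag{B.1}$$

Suppose $\kappa>0$, fix a unit vector $v_0$, and put $H_M(v)=\mathbf P_v(\eta_M<\zeta)/\mathbf P_{v_0}(\eta_M<\zeta)$. On $|v|\le M$ this function is regular, and $H_M\asymp|v|^\kappa$ uniformly in $M$. For $M'\ge M$, the ratio $H_{M'}/H_M$ equals one at $v_0$. By (B.1), it tends to one uniformly on bounded sets as $M\to\infty$. So $H_M$ converges to a regular function $H\asymp|v|^\kappa$.

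The ratio $H(lv)/H(v)$ is bounded on the whole piece, hence constant by (B.1). Iterating shows that the constant is $l^\kappa$. For $\kappa<0$, apply the same argument, which involves only hitting distributions, to $X/|X|^2$.

Conversely, let $H\asymp|v|^q$ be harmonic. If $q>0$, apply the mean value identity in $(\delta,M)$ and let $\delta\to0$. This gives $\mathbf P_v(\eta_M<\zeta)\asymp M^{-q}$. If $q<0$, use $(1/M,1/\delta)$. In both cases $\kappa=q$. □

**Proof of Lemma 2.** Start in $\mathcal S$ and let $0=t_0<t_1<\cdots$ be the visits to $\mathcal S$. We call the passage from $t_j$ to $t_{j+1}$ a *move*. Uniform statements are derived from A.3 by passing to subsequences along which $x_0/R$ converges. In this way we get, for some $c>0$, all large $x\in\mathcal S$ and all unit $v$,
$$P_x\big(S(|x|/2,2|x|)\ge c|x|^\nu\big)\ge\tfrac12,\qquad\mathbf P_v\big(\eta(\tfrac12,2)\ge c\big)\ge\tfrac12.\tag{B.2}$$
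Also $S(a,b)<\tau$ when $a\ge1$, because a regeneration is preceded by a visit to $\mathbb B\subset\mathcal S$.

Fix $0<a<b$. Applying A.3 in the annulus $(a/2,2b)$ gives $L$ such that $P_x(S(aR,bR)\le LR^\nu)\ge1/2$ for all $x\in\mathcal S$ and large $R$. By the Markov property, the expected number of moves up to $S(aR,bR)$ is at most $CR^\nu$. Let $J$ be the length of the last displacement among these moves. Summing the bounds of A.2 over the moves gives
$$E_xS(aR,bR)\le CR^\nu,\qquad E_x(J/R)^p\le CR^{-\delta_0},\qquad\delta_0=(p-2)(1-\gamma)>0.\tag{B.3}$$

*(a)* Let $\kappa>0$, and take $0<q<\kappa$ with $q\le\nu$. By (5), we can choose $M$ such that for unit $v$,
$$\mathbf E_v|X(\eta(1/M,M))|^q\le M^{-q}+CM^{q-\kappa}\le1/4 .$$
Since $q<p$, (B.3) supplies uniform integrability. Hence there is $R_0\ge M$ such that
$$E_x|x_{S(|x|/M,M|x|)}|^q\le|x|^q/2\qquad\text{for }x\in\mathcal S,\ |x|>R_0.$$

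Divide the path into blocks with starting times $0=\sigma_0<\sigma_1<\cdots$. A block starting at $x$ with $|x|>R_0$ lasts until $S(|x|/M,M|x|)$. A block starting at $|x|\le R_0$ consists of one move, followed by a second if the first ends in $\mathbb B$. In a block of the second kind, regeneration has probability bounded below, and the endpoint has a bounded $q$th moment. Thus $V(x)=K+|x|^q$ satisfies, for $K$ large,
$$E_x[V(x_{\sigma_1});\sigma_1<\tau]\le V(x)-c(1+|x|)^q,\qquad x\in\mathcal S.$$
Summing over blocks,
$$\sum_jE_x[(1+|x_{\sigma_j}|)^q;\sigma_j<\tau]\le C(1+|x|)^q.\tag{B.4}$$

Let $R>1$. If $S_R<\tau$, some block starts before $\tau$ at a point of norm at least $R/M$. By (B.3), a block starting at $x'$ has mean length at most $C(1+|x'|)^\nu$. So (B.4) gives
$$P_x(S_R<\tau)\le C(1+|x|)^qR^{-q},\qquad E_x(S_R\wedge\tau)\le C(1+|x|)^qR^{\nu-q}.\tag{B.5}$$
Taking $R=n^{1/\nu}$ and using Markov's inequality gives the stated tail bound. Since $\mathcal S$ is reached from everywhere, the chain is Harris recurrent. If $\kappa>\nu$, take $q=\nu$ and let $R\to\infty$ to obtain $E_\lambda\tau<\infty$.

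Now let $\kappa<0$. Take $0<q<\min(|\kappa|,\delta_0)$ and $V(x)=(1+|x|)^{-q}$. By (5), choose $M$ with $\mathbf E_v|X(\eta(1/M,M))|^{-q}\le1/4$ for unit $v$. Write $S=S(|x|/M,M|x|)$.

On $\{J\le|x|/(2M)\}$ the ratio $V(x_S)/V(x)$ is bounded. By (B.3), the complementary event contributes $O(|x|^{q-\delta_0})$ to its mean. Hence $E_xV(x_S)\le V(x)/2$ for $|x|>R_0$, with some $R_0\ge M$.

Along the corresponding blocks, $V$ is a supermartingale until a block ends in $\{|x|\le R_0\}$. From a sufficiently remote point of $\mathcal S$, this never happens with probability at least $1/2$, and then $\mathbb B$ is never visited. By A.1, the chain started from $\lambda$ reaches such points in one step with positive probability. Thus $P_\lambda(\tau=\infty)>0$.

*(b)* The same one-step argument shows that $Q>0$. Let $q>\kappa^+$. By (5) and A.4, we can choose $M$ large and then $\delta<1/2$ small so that $\mathbf P_v(\eta_{2M}<\eta_\delta)\ge2M^{-q}$ for all unit $v$. By scaling, this also holds for $1\le|v|\le M$. By A.3, for large $R$,
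$$P_x\big(|x_{S(\delta R,MR)}|\ge MR\big)\ge M^{-q}\qquad\text{for }x\in\mathcal S,\ |x|\ge R.\tag{B.6}$$
Therefore $Q(MR)\ge M^{-q}Q(R)$ for large $R$. Iteration and the monotonicity of $Q$ give (b).

*(c)* Let $N_R$ be the number of moves up to $S_R\wedge\tau$, and let $\bar N(R)=\sup_{x\in\mathcal S}E_xN_R$. This is finite by A.1. If $\kappa>0$, (B.5) gives $\bar N(R)\le CR^\nu$.

If $\kappa\le0$, use (B.6) with $0<q<\nu$. Let a trial consist of waiting for $S_R$ and then for $S(\delta R,MR)$, stopping at $\tau$ if it occurs. A trial uses at most $\bar N(R)+CR^\nu$ moves on average. It reaches $S_{MR}\wedge\tau$ with conditional probability at least $M^{-q}$. Thus
$$\bar N(MR)\le M^q\big(\bar N(R)+CR^\nu\big),$$
which again gives $\bar N(R)\le CR^\nu$, since $q<\nu$.

The Markov property now yields $P_x(N_R>j)\le C\exp(-cj/R^\nu)$. By Minkowski's inequality and A.2,
$$\|S_R\wedge\tau\|_k\le C\sum_jP_x(N_R>j)^{1/k}\le CR^\nu.\qquad\square$$

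**Proof of Lemma 3.** First let $\kappa=0$. By (5), (B.2) and scaling, $\mathbf P_v(\zeta>t)\ge c$ for all $v$ and $t$. Hence $\mathbf P_v(\zeta=\infty)\ge c$ for all $v$. Lévy's zero-one law along the times $\eta(1/j,j)$ shows that $\zeta=\infty$ a.s. Then $f=1$, and (a) follows from $\tau\ge S(\delta R,R/\delta)$ and A.3.

Now let $\kappa>0$. At time $S(\delta R,R/\delta)\le\tau$, the exit is outward with limiting probability $O(\delta^\kappa)$. After an inward exit, Lemma 2(a) shows that the remaining time to $\tau$ exceeds $\delta^{\nu/2}R^\nu$ with probability $O(\delta^{q/2})$. Letting $R\to\infty$ and then $\delta\to0$ proves (a).

For (b), note that $S(\delta R,2R)\le S_{2R}\wedge\tau$ for large $R$. So Lemma 2(c), A.3 and Fatou's lemma bound $\mathbf E_v(\eta_2\wedge\zeta)^k$ uniformly over unit $v$. For $|v|\le\epsilon\le1$, decompose the path at the radii $2^j|v|$ and use (5):
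$$\|\eta_\epsilon\wedge\zeta\|_k\le C\sum_{j\ge0:\,2^j|v|\le\epsilon}2^{-j\kappa/k}(2^j|v|)^\nu\le C|v|^{\kappa/k}\epsilon^{\nu-\kappa/k}.$$
Work in one piece, with $H$ as constructed in Lemma 1, and put $f_\epsilon(v)=\mathbf E_v[f(X(\eta_\epsilon));\eta_\epsilon<\zeta]$. Minkowski's inequality gives
$$0\le(f/H)^{1/k}-(f_\epsilon/H)^{1/k}\le C\epsilon^{\nu-\kappa/k}\qquad\text{on }|v|\le\epsilon.$$
The function $f_\epsilon$ is regular, so $f_\epsilon/H$ has a finite limit at the origin by (B.1). Since $\epsilon$ is arbitrary, so does $f/H$. This limit is positive, because (5) and (B.2) give $f(v)\ge c|v|^\kappa$ for $|v|\le1$. The homogeneity of $H$ and A.5 now give (b). □

**Proof of Theorem 1.** *(i)* If $\kappa<0$, the tail has a positive limit by Lemma 2(a). Let $\kappa\ge0$. Choose $q$ with $\max(\kappa,\nu)<q<p(1-\gamma)$, and an integer $k>q/\nu$.

We first bound the time needed to reach radius $R$. The increment $S_{2^{j+1}}\wedge\tau-S_{2^j}\wedge\tau$ vanishes unless $S_{2^j}<\tau$. By Lemma 2(b) and (c), under $P_\lambda$,
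$$\|S_R\wedge\tau\|_k\le C+C\sum_{1\le 2^j\le R}2^{j\nu}Q(2^j)^{1/k}\le CR^\nu Q(R)^{1/k}.\tag{B.7}$$
The same calculation with first moments gives $E_\lambda(S_R\wedge\tau)\le CR^qQ(R)$, since $q>\nu$.

Next we bound the overshoot. If $|x_{S_R}|>2R$, some move starting at norm less than $R$ has displacement greater than $R$. By A.2, each such move does so with conditional probability at most $CR^{-p(1-\gamma)}$. Hence
$$P_\lambda(S_R<\tau,\ |x_{S_R}|>2R)\le CR^{q-p(1-\gamma)}Q(R)=o(Q(R)).\tag{B.8}$$

We now compare two horizons. Put
$$G(R,x)=E_x\big((\tau/R^\nu)\wedge1\big)^k,\qquad G(R)=\int G(R,x)\,\lambda(dx).$$
By (B.2), $G(R)\ge cQ(R)$ for large $R$. Fix $l>0$ and a small $\epsilon>0$, and define
$$G_l^*=E_\lambda\big[G(R/l,x_{S_{\epsilon R}});\ S_{\epsilon R}<\tau\big].$$
By the strong Markov property, Minkowski's inequality, (B.7) and Lemma 2(b),
$$0\le G(R/l)^{1/k}-(G_l^*)^{1/k}\le(l/R)^\nu\|S_{\epsilon R}\wedge\tau\|_k\le Cl^\nu\epsilon^{\nu-q/k}G(R)^{1/k},\tag{B.9}$$
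where $C$ does not depend on $\epsilon$.

For fixed $\epsilon$, (B.8) and Lemma 2(b) show that the event $|x_{S_{\epsilon R}}|>2\epsilon R$ contributes $o(G(R))$ to $G_l^*$ and to $G_1^*$. If $x\in\mathcal S$ and $x/R\to v\neq0$, Lemma 3(a) and scaling give $G(R/l,x)\to f(lv)>0$. So, uniformly over $x\in\mathcal S$ with $\epsilon R\le|x|\le2\epsilon R$,
$$\Big|\frac{G(R/l,x)}{G(R,x)}-l^\kappa\Big|\le\theta(\epsilon)+o(1),\qquad\theta(\epsilon)=\sup_{|v|\le2\epsilon}\Big|\frac{f(lv)}{f(v)}-l^\kappa\Big|.$$
Since $G_1^*\le G(R)$, it follows that
$$|G_l^*-l^\kappa G_1^*|\le(\theta(\epsilon)+o(1))\,G(R).\tag{B.10}$$

By Lemma 3(b), $\theta(\epsilon)\to0$. Combine (B.10) with (B.9) for $l$ and for $1$. Letting $R\to\infty$ and then $\epsilon\to0$, we obtain $G(R/l)/G(R)\to l^\kappa$. Consequently
$$\int_0^aP_\lambda(\tau^k>b)\,db=a\,G(a^{1/(k\nu)})$$
is regularly varying in $a$ with index $1-\kappa/(k\nu)>0$. The monotone density theorem ([22], Theorem 1.7.2) proves (i).

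*(ii)* If $\kappa>\nu$, the chain is positive recurrent. Otherwise (i) applies, and the claim follows from Lemma 2(a) and the equivalence stated in Appendix A.

*(iii)* If $\kappa>\nu$, then $u(T)\sim T/E_\lambda\tau$. Otherwise, by (i) and Karamata's theorem ([22], Section 1.5), $\int_0^TP_\lambda(\tau>b)\,db$ is regularly varying with index $1-\kappa^+/\nu$. □

**Proof of Theorem 2.** Write $u=u(T)$ and $N=\#\{t\le T:|x_t-x|\le h\}$. In the recurrent case $u\to\infty$, so $h\to0$ and $uh^d\to\infty$. The occupation measure of a cycle is absolutely continuous, and it is locally finite by (A.1). For almost every $x$, it therefore gives mass $O(h^d)$ to the ball of radius $h$ about $x$. For such $x$, (A.1), (A.2) and Wald's identity give $EN\le Cuh^d$.

Apply Markov's inequality to the cycle lengths truncated at $T$. With probability at least $1-C\delta-o(1)$, there are at least $\delta u$ regenerations before $T$. The observations one step after every second regeneration are i.i.d., with a density bounded below near $x$. By Chebyshev's inequality, the first $\lfloor\delta u/2\rfloor$ of them contribute at least $c\delta uh^d$ to the smallest eigenvalue of the design matrix of (4), with probability tending to one.

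Thus $\hat g(x)=\sum W_ty_t$, where
$$\sum W_t^2=O_P\big((uh^d)^{-1}\big),\qquad\sum|W_t|\le\Big(N\sum W_t^2\Big)^{1/2}=O_P(1).$$
The weights reproduce polynomials of degree less than $s$. So the conditional bias and standard deviation are both $O_P(h^s)$, uniformly over $\mathcal G_s$.

For the lower bound, compare $g_0=0$ with $g_1=ch^s\phi((\cdot-x)/h)\in\mathcal G_s$, where $\phi$ is smooth, is supported in $\mathbb B$ and has $\phi(0)=1$. The Kullback–Leibler divergence is at most $Ch^{2s}EN\le C$, so the two-point bound ([19], Theorem 2.2) applies.

In the transient case take $h=1$. By (A.1) and $En(\infty)<\infty$, the divergence stays bounded. Hence no estimator is consistent under both $g_0$ and $g_1$. □

The next lemma is used for both models.

**Lemma 4.** *Assume M.1. Suppose that $D\asymp\operatorname{dist}(\cdot,\mathcal K)$ and, for some $\varrho<1$,*
$$D(x_t)\le\varrho D(x_{t-1})+C(1+|e_t|),\qquad|x_t-x_{t-1}|\le C(1+D(x_{t-1}))+C(1+|x_{t-1}|)^\gamma|e_t|.$$
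*Then A.2 holds with $\mathcal S=\{D\le K\}$ for large $K$, and with any $p\in(2,p_0(1-\gamma))$. Uniformly over starting points in $\mathcal S$, we have $\sup_t\|D(x_t)\|_{p_0}\le C$. For fixed $L$, up to time $LR^\nu$ the maximum of $D(x_t)$ is $o_P(R)$, and the longest gap between visits to $\mathcal S$ is $o_P(R^\nu)$.*

**Proof.** Iterating the first inequality gives the moment bound. For $K$ large, $E_xD(x_1)\le\varrho'D(x)$ outside $\mathcal S$, with $\varrho'<1$. So $t_1$ has a geometric tail, uniformly on $\mathcal S$. Union bounds give the last two claims, since $p_0>2\ge\nu$.

Let $Z=C\sum_{t\le t_1}(1+D(x_{t-1})+|e_t|)$. By the Hölder and Minkowski inequalities, $Z$ has uniformly bounded moments of each order below $p_0$. The maximal displacement $\Delta=\max_{t\le t_1}|x_t-x_0|$ satisfies $\Delta\le Z(1+|x_0|+\Delta)^\gamma$. Therefore
$$\Delta\le2Z(1+|x_0|)^\gamma+(2Z)^{1/(1-\gamma)},$$
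which gives A.2. □

In the setting of Lemma 4, the convergence in A.3 follows from two facts. The first is that $x_{\lfloor R^\nu t\rfloor}/R$ converges to $X$ up to the exit from a larger annulus. The second is that $X$ crosses a sphere immediately after meeting it. Indeed, the chain held at its latest visit to $\mathcal S$ then has the same limit, and the exit time and position are a.s. continuous functionals of that limit.

**Proof of Theorem 3.** Assumption A.1 is immediate. Lemma 4, with $\mathcal K=\mathbb R^r\times\{0\}$ and $D=\|z\|$, gives A.2 and shows that $z_t/R$ is negligible.

*Tightness.* Fix $0<a<b$ and put $n=R^\nu$. Until $|w_t|$ leaves $(aR/2,2bR)$, we may ignore the exceptional bounded set and truncate $|w|$ to $[aR/2,2bR]$ in the factor $(1+|w|)^\gamma$. We make these changes for all $t$. Since $\xi_t$ is a martingale difference, $(w_t+\chi(z_t))/R$ is a martingale with increments $n^{-1/2}d_t$, where
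$$d_t=R^{-\gamma}\big\{(1+|w_{t-1}|)^\gamma\Sigma_1e_t+\xi_t\big\},\qquad\sup_tE|d_t|^{p_0}\le C.$$
The conditional covariance $\Omega_R(w,z)$ of $d_t$ satisfies
$$cI\le\Omega_R(w,z)\le C(1+|z|^2)I.\tag{B.11}$$
For the lower bound, let $\theta\in\mathbb R^r$ be a unit vector. Moving $e_t$ in the direction $\Sigma^{-1}(\theta,0)$ leaves $z_t$, and hence $\xi_t$, unchanged. It changes $\theta'd_t$ at a rate bounded below. Since the density of $e_t$ is bounded below on $\mathbb B$, integration along these lines bounds the variance of $\theta'd_t$ from below.

By Burkholder's inequality and Kolmogorov's criterion, the martingale and its predictable quadratic variation, at times $\lfloor nt\rfloor$, are jointly tight with continuous limits. Since $p_0>2$, each limit point is a continuous martingale $X$ together with its quadratic variation. The process $w_{\lfloor nt\rfloor}/R$ has the same limit.

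*Identification.* By (B.11), $d\langle\theta'X\rangle\ge c\,dt$. The occupation times formula then shows that $X$ spends zero time in $\mathcal N\cup\{0\}$.

Let $|v|_*$ be $|v|$ truncated to $[a/2,2b]$. By M.3, as $w/R\to v\notin\mathcal N\cup\{0\}$,
$$\Omega_R(w,z)=|v|_*^{2\gamma}\Omega(v,z)+o(1)(1+|z|^2).$$
Cut a bounded time interval into short subintervals. On a subinterval where $X$ stays away from $\mathcal N\cup\{0\}$, replace $w_t/R$ by a nearby point $v$ from a fixed countable dense set, and apply the ergodic theorem to $\Omega(v,z_t)$. The other subintervals have arbitrarily small total length, in probability. They contribute little because $|z_t|^2$ is uniformly integrable. Hence
$$d\langle X\rangle=|X|_*^{2\gamma}\Omega(X)\,dt.$$

The matrix $\Omega$ is bounded, uniformly positive definite and homogeneous of degree zero. Its values on $\mathcal N$ are irrelevant. If $\mathcal N$ is empty, $\Omega$ is continuous off the origin, and the martingale problem is well posed in each annulus by [23]. Otherwise $\Omega$ is constant on each of finitely many polyhedra, and it is well posed by [16]. The scalar factor is a time change.

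Uniqueness gives convergence, the strong Markov property and self-similarity. By uniform ellipticity, exit times are finite, both boundary spheres are reached with positive probability, and spheres are crossed immediately. This proves A.3.

*Harnack's inequality and the exponent.* The time change does not affect hitting distributions, so $\kappa$ depends only on $\Omega$. The Krylov–Safonov inequality [24] compares the values, on a ball, of a nonnegative solution of $\operatorname{tr}(\Omega\nabla^2\phi)=0$ defined on the doubled ball. Its constant depends only on $r$ and the ellipticity bounds. By uniqueness, it passes from smooth approximations of $\Omega$ to the exit distributions of $X$.

For $r\ge2$, a chain of balls along the unit sphere gives A.4 with one piece. For $r=1$ the pieces are the two half-lines, and $H=|v|$ gives $\kappa=1$ on both.

Since $|X|$ is a submartingale in each annulus, $\mathbf P_v(\eta_M<\zeta)\ge1/M$ for unit $v$. Thus $\kappa\le1$. If $\Omega$ is constant and $r\ne2$, take $H=|\Omega^{-1/2}v|^{2-r}$. If $r=2$, planar Brownian motion reaches every radius, so $\kappa=0$. Theorem 1 completes the proof. □

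**Proof of Corollary 1.** Theorem 3 applies with $r=d$, $\gamma=0$ and $\Omega(v)=(1-\rho)I+\rho\iota\iota'$, where $\iota$ is the vector of signs of $v$.

*(i)* Let $2\varphi=\arccos(-\rho)$ and $q=2-\pi/(2\varphi)$, and put
$$H(v)=\operatorname{Re}\big(|v_1|e^{i\varphi}+|v_2|e^{-i\varphi}\big)^q.$$
In each quadrant $\operatorname{tr}(\Omega\nabla^2H)=0$, because $e^{2i\varphi}+e^{-2i\varphi}+2\rho=0$. The one-sided normal derivatives on the axes are multiples of $\cos((q-2)\varphi)=0$. So $H$ is $C^1$ off the origin, with locally bounded second derivatives, and Itô's formula shows that it is harmonic.

It is positive because $|q\varphi|=|2\varphi-\pi/2|<\pi/2$. By Lemma 1, $\kappa=q$, which has the sign of $\rho$.

*(ii)* Let $k=2/\sqrt{1-\rho}>2$ and $\Phi(v)=(\sum_i|v_i|^k)^{1/k}$. At a point with $\Phi=1$, write $a_i=|v_i|\le1$. Then $\Delta\Phi\le kd$, and $\nabla\Phi'\Omega\nabla\Phi\ge\rho(\sum a_i^{k-1})^2\ge\rho$. Moreover,
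$$\iota'\nabla^2\Phi\,\iota=(k-1)\Big\{\sum a_i^{k-2}-\Big(\sum a_i^{k-1}\Big)^2\Big\}\le(k-1)\sum a_i^{k-2}(1-a_i)^2\le\frac{4d}{k}.$$
For $q=1-4d\sqrt{1-\rho}/\rho>0$ we therefore have
$$\operatorname{tr}(\Omega\nabla^2\Phi^q)\le q\{(1-\rho)kd+4d/k-(1-q)\rho\}=0.$$
By homogeneity, $\Phi(X)^q$ is a supermartingale in each annulus. Hence $\mathbf P_v(\eta_M<\zeta)\le CM^{-q}$, and $q\le\kappa\le1$. □

**Proof of Theorem 4.** Let $\mathcal K=\{|z|\le|w|\tan\vartheta\}$ and $\alpha=\alpha_2-\alpha_1\tan\vartheta>0$. The noiseless part of (3) reduces $|z|$ by $\alpha_2D$ and reduces $|w|$ by at most $\alpha_1D$. Since $D$ is Lipschitz,
$$D(x_t)\le(1-\alpha)^+D(x_{t-1})+C|e_t|.$$
Thus Lemma 4 applies, and A.1 is immediate.

*The limit.* Consider the chain near the edge $z=w\tan\vartheta$, $w>0$, and put $\ell(x)=w\tan\vartheta-z$. There
$$x_t=x_0+\sum_{j\le t}e_j-(\alpha_1,\alpha_2)L_t,\qquad L_t=\sum_{j<t}D(x_j).$$
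With $U_t=\ell(x_0+\sum_{j\le t}e_j)$, we have $\ell(x_t)=U_t+\alpha L_t\ge-D(x_t)$. Also, $L$ increases only from times at which $\ell(x_t)<0$. These two facts give
$$\Big|\alpha L_t-\max_{j\le t}(-U_j)^+\Big|\le C\max_{j\le t}D(x_j),$$
and the right side is $o_P(R)$ for $t=O(R^2)$.

By Donsker's theorem, the rescaled chain converges near this edge to Brownian motion reflected in the direction $-(\alpha_1,\alpha_2)$. The other three edges are symmetric. Within an annulus the edges are a positive distance apart, so the local limits can be concatenated. The result is the obliquely reflected Brownian motion $X$ of [15], stopped at the vertex, in each of two wedges. It is strong Markov and self-similar with $\nu=2$.

In the interior $X$ is a Brownian motion, and near an edge it is a continuous function of the driving path. By the support theorem for Wiener measure, it can be steered off an edge and along any polygonal route, with probability bounded below. In particular, exit times from annuli are finite. Local Brownian scaling and Blumenthal's zero-one law show that circles are crossed immediately. This proves A.3.

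*Harnack's inequality.* Let $\eta=\eta(1/2,2)$ and $\phi(v)=\mathbf E_v\phi_0(X(\eta))$, where $\phi_0\ge0$ is continuous. By A.3 and a diagonal argument, $\phi$ is continuous in the open annulus. Let $v,v'$ be unit vectors in the same wedge, with $\phi(v')>0$.

By optional stopping, with positive $\mathbf P_{v'}$-probability $\phi(X)$ stays above $\phi(v')/2$ until time $\eta$. So there is a path from $v'$ to a boundary circle along which $\phi\ge\phi(v')/2$.

With $\mathbf P_v$-probability bounded below, $X$ crosses the wedge from edge to edge twice before $\eta$: once at radii in $(1/2,1)$ and once at radii in $(1,2)$. It must then meet that path. Optional stopping gives $\phi(v)\ge c\phi(v')$. This proves A.4, and A.5 holds by symmetry.

*The exponent.* Let $\psi=\arctan(\alpha_1/\alpha_2)$ and $q=1+\psi/\vartheta$. In the right wedge take $H=\operatorname{Re}(w+iz)^q$, as in [15]. Its Laplacian vanishes. On each edge, its derivative in the direction of reflection is a multiple of
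$$\cos\big((q-1)\vartheta+\pi/2-\psi\big)=0.$$
Since $\alpha>0$, we have $|q\vartheta|=|\vartheta+\psi|<\pi/2$, so $H$ is positive.

If $q\ne0$, Itô's formula and Lemma 1 give $\kappa=q$. If $q=0$, the same calculation shows that $\log|X|$ is a local martingale. Then every radius is reached, and $\kappa=0$.

Finally, $q<0$, $0<q<2$ and $q>2$ correspond to $\psi<-\vartheta$, $|\psi|<\vartheta$ and $\psi>\vartheta$. Theorem 1 and Lemma 2(a) give the classification and (7). If $\vartheta\le\pi/4$, then $|\psi|<\vartheta$ implies $\alpha>0$, so every $\beta\in(0,1)$ occurs. □
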